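# Recovering the fast potential of a multiscale diffusion from noisy macroscopic observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary overdamped Langevin diffusion in $\mathbb R^d$ whose potential is the sum of a smooth confining term of quadratic growth and a $C^3$ periodic term oscillating on the scale $\varepsilon$. It is observed $N\ge3$ times, with a fixed time step and fixed Gaussian noise, so that no fast scale is resolved. For any two such models and small $\varepsilon$, we prove that the squared Hellinger distance between the laws of the data is comparable to $\min\{1,N\varepsilon^{2r}\}$, where $r$ is an integer computed from the correctors. The only exception is a translation of the fast potential, which no polynomial number of observations detects. The main ingredient is a rigidity theorem: the Gram matrix of the correctors determines every periodic $C^3$ potential up to translation, in every dimension. Suppose moreover that the period lattice and the shape of the slow potential are known, that the fast potential lies in a Sobolev ball, and that the prior satisfies a small ball condition. Then the posterior recovers the fast potential up to translation when $N$ grows faster than every power of $1/\varepsilon$, and no method does so on the whole ball with less data. For trigonometric polynomials of bounded degree, one power suffices.

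**AMS subject classifications.** 62F15, 62M05, 60J60, 35B27, 35R30.

**Keywords.** Multiscale diffusions, inverse homogenization, Bloch waves, Hellinger distance, posterior consistency.

## 1 Introduction

Homogenization reduces a rapidly oscillating potential to one effective matrix. Abdulle, Garegnani and Pavliotis [2] ask how to infer the parameters of a multiscale diffusion from noisy discrete observations, and what is lost by using the homogenized likelihood. For a fixed number $N$ of observations, and under an equicontinuity hypothesis, they argue that the multiscale and homogenized posteriors merge as $\varepsilon\to0$. In that regime the data reveal nothing beyond the homogenized equation.

We determine what the data reveal when $N$ grows with $1/\varepsilon$. The time step and the noise level stay fixed. The noise then damps the oscillations of the invariant density by a factor $e^{-c/\varepsilon^2}$, so recovering them by deconvolution takes exponentially many observations. Far fewer turn out to be enough. For stationary models satisfying Assumption 1 below, we prove three results.

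- The Gram matrix of the correctors of all orders determines the fast potential up to translation (Theorem 1). No genericity or smallness is assumed, and the period lattice need not be known.
- Any two models which do not differ by such a translation become distinguishable at exactly $N\asymp\varepsilon^{-2r}$, for an explicit integer $r$ (Theorem 2). Statistics of three consecutive observations attain this threshold.
- On a Sobolev ball of fast potentials, with known lattice and slow potential known up to a factor, consistent recovery up to translation is possible if and only if $\log N/\log(1/\varepsilon)\to\infty$. The multiscale posterior achieves it under a small ball condition on the prior (Theorem 3).

Section 2 gives the setting and discusses earlier work. Section 3 expands the dynamics to all orders, and Sections 4 to 6 contain the three theorems.

## 2 Problem statement

Let $\varepsilon,\alpha,\sigma>0$ and consider the SDE in $\mathbb R^d$

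$$
\mathrm dx^\varepsilon(t)=-\alpha\nabla V_0(x^\varepsilon(t))\,\mathrm dt-\frac1\varepsilon\nabla V_1\Big(\frac{x^\varepsilon(t)}\varepsilon\Big)\mathrm dt+\sqrt{2\sigma}\,\mathrm dW(t).\tag{1}
$$

**Assumption 1.** The potential $V_0$ is smooth, its derivatives of order at least two are bounded, and $x\cdot\nabla V_0(x)\ge c|x|^2-C$. The potential $V_1$ is $C^3$ and periodic with respect to a lattice $\Gamma$ of full rank. The process $x^\varepsilon$ is stationary.

This assumption holds throughout. The positive constants $c,C$ may change from line to line, and never depend on $\varepsilon$ or $N$.

Set $U=\alpha V_0/\sigma$ and $p=V_1/\sigma$. We adjust additive constants so that $\nu=e^{-U}\mathrm dx$ is a probability measure and $\rho=e^{-p}$ has mean one. A *model* is a triple $\vartheta=(\sigma,U,p)$. Objects attached to a second model carry a tilde, and the two lattices may differ. We write

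$$
\vartheta\simeq\tilde\vartheta\quad\text{if}\quad\sigma=\tilde\sigma,\quad U=\tilde U,\quad\tilde p=p(\cdot+z_0)\ \text{ for some }z_0\in\mathbb R^d .
$$

A *bounded family* is a set of models with common $U$ and $\Gamma$ on which $\sigma$, $1/\sigma$ and $\|p\|_{C^3}$ are bounded.

The semigroup $P^\varepsilon_t$ of (1) is self-adjoint with respect to the invariant law $\nu^\varepsilon\propto\rho(x/\varepsilon)\nu(\mathrm dx)$. Its spectral gap is bounded below uniformly in $\varepsilon$, because $\nu$ satisfies a Poincaré inequality and $\rho$ is bounded above and below. The homogenized process has invariant law $\nu$, semigroup $P^0_t$ and generator

$$
\mathcal A_0=\sigma\big(K:\nabla^2-K\nabla U\cdot\nabla\big),\tag{2}
$$

where $K=K(p)$ is symmetric and positive definite [7, 24].

We fix $\delta,\tau>0$ and observe $\mathbf y=(y_1,\dots,y_N)$, where

$$
y_k=x^\varepsilon(k\delta)+\eta_k,\qquad\eta_k\sim\mathcal N(0,\tau^2I),
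$$

and the $\eta_k$ are independent of each other and of $x^\varepsilon$. The law of $\mathbf y$ is denoted by $\mathbb P^{\varepsilon,N}_\vartheta$. For laws with densities $f,g$ we set $d_{\rm Hell}^2=\frac12\int(\sqrt f-\sqrt g)^2$. The problem is

$$
\text{Find }\vartheta,\text{ including the fast potential, given }\mathbf y\text{ and }\varepsilon,\delta,\tau .\tag{3}
$$

With $V_1$ known, this is the first inference problem of [2]. Related statistical work either estimates the homogenized equation [3, 9, 21, 24] or assumes a known form for the microstructure [1].

The closest analytical work concerns recovery of a periodic potential from its Bloch eigenvalues [11, 17] or its effective Hamiltonian [27]. Bloch eigenvalues cannot solve (3) in general. They do not detect reflections, and for $d=1$ they are constant on isospectral tori which typically have infinite dimension [20]. We use overlaps of Bloch eigenfunctions instead. Overlaps are known to determine a family of vectors up to an abstract unitary map, see [4]. The point of Theorem 1 is that they determine the potential.

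The form of Theorem 2 recalls orbit recovery, where the first distinguishing moment fixes the sample size [6].

## 3 Higher-order homogenization

The construction in this section is a version of the classical two-scale expansion [7]. All estimates are uniform on bounded families.

### 3.1 Correctors

Let $\mathcal D$ be the algebra of differential operators on $\mathbb R^d$ whose coefficients are smooth, with all derivatives of polynomial growth. It is stable under adjoints in $L^2(\nu)$. Let $\mathcal S$ be the space of functions $u$ such that $ue^{-U/2}$ is a Schwartz function, with the norms

$$
\|u\|_m=\sum_{|\beta|\le m}\|(1+|x|)^m\partial^\beta u\|_{L^2(\nu)} .
$$

The operators in $\mathcal D$ are continuous on $\mathcal S$, and $C_c^\infty$ is dense in $\mathcal S$.

The homogenized flow has bounded spatial derivatives, since the noise is additive. Hence $|\partial^\beta P_t^0u|\le C\sum_{|\beta'|\le|\beta|}P^0_t|\partial^{\beta'}u|$ for $t\le\delta$. Jensen's inequality, reversibility and the bound $P^0_t(1+|\cdot|)^{2m}\le C(1+|\cdot|)^{2m}$ give

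$$
\|P_t^0u\|_m\le C\|u\|_m,\qquad0\le t\le\delta.\tag{4}
$$

For a bounded periodic function $b$, let $\langle b\rangle$ be the mean of $b\rho$. If $u,v\in\mathcal S$, then $uve^{-U}$ is a Schwartz function. Expanding $b\rho$ in a Fourier series, we find for every $J$ an $m$ such that

$$
\Big|\int b(x/\varepsilon)\,uv\,\mathrm d\nu^\varepsilon-\langle b\rangle\int uv\,\mathrm d\nu\Big|\le C\varepsilon^J\|b\|_\infty\|u\|_m\|v\|_m.\tag{5}
$$

Let $\mathcal F$ be the space of finite sums of products $b(z)u(x)$, with $b$ periodic and $C^1$, and $u\in\mathcal S$. We regard its elements as functions of $x$ by setting $z=x/\varepsilon$. The generator of (1) then acts as $\mathcal L^\varepsilon=\varepsilon^{-2}\mathcal L_0+\varepsilon^{-1}\mathcal L_1+\mathcal L_2$, where

$$
\begin{aligned}
\mathcal L_0&=\sigma(\Delta_z-\nabla p\cdot\nabla_z),\qquad \mathcal L_2=\sigma(\Delta_x-\nabla U\cdot\nabla_x),\\
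\mathcal L_1&=\sigma(2\nabla_x\cdot\nabla_z-\nabla p\cdot\nabla_x-\nabla U\cdot\nabla_z).
\end{aligned}
$$

It is symmetric for the pairing $\int\langle FF'\rangle\,\mathrm d\nu$.

Set $\mathcal C_{-1}=0$ and $\mathcal C_0=I$. Define $\mathcal C_j$ for $j\geq1$ and $\mathcal A_i$ for $i\ge0$ recursively by

$$
\begin{gathered}
\mathcal L_0\mathcal C_j+\mathcal L_1\mathcal C_{j-1}+\mathcal L_2\mathcal C_{j-2}=\sum_{i=0}^{j-2}\mathcal C_{j-2-i}\mathcal A_i,\qquad\langle\mathcal C_j\rangle=0,\\
\mathcal A_i=\langle\mathcal L_1\mathcal C_{i+1}+\mathcal L_2\mathcal C_i\rangle.
\end{gathered}\tag{6}
$$

The second line is the solvability condition for the first when $j\geq2$, and it yields (2) for $i=0$. For $j=1$ the condition is $\langle\nabla p\rangle=0$, which holds. The formal series $\mathcal C=\sum\varepsilon^j\mathcal C_j$ and $\mathcal A=\sum\varepsilon^j\mathcal A_j$ satisfy $\mathcal L^\varepsilon\mathcal C=\mathcal C\mathcal A$. Induction and Schauder theory give the following facts.

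- **(a)** $\mathcal C_j$ is a finite sum of terms $b(z)D$. The operators $D\in\mathcal D$ have order at most $j$ and come from a finite list depending only on $U$ and $j$. The functions $b\in C^2$ depend only on $p$, and are real analytic functions of $p\in C^2$. Moreover $\mathcal C1=1$ and $\mathcal A1=0$.
- **(b)** The part of order $j$ of $\mathcal C_j$ is $\sum_{|\beta|=j}\chi_\beta(z)\partial^\beta$, and it solves (6) with $\nabla U$ replaced by $0$. Indeed, the terms containing $U$ have lower order.

The functions $\chi_\beta$, with $\chi_0=1$, are the *correctors* of $p$. We also define bidifferential operators $G_j$ by

$$
G(u,v)=\sum_j\varepsilon^jG_j(u,v)=\langle\mathcal Cu\,\mathcal Cv\rangle .
$$

Then $G_0(u,v)=uv$ and $G(u,1)=u$. By (b),

$$
G_j(u,v)=\sum_{|\beta|+|\beta'|=j}\langle\chi_\beta\chi_{\beta'}\rangle\,\partial^\beta u\,\partial^{\beta'}v+\text{terms of total order less than }j.\tag{7}
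$$

For fixed $U$ and $j$, the pairs $(\mathcal A_j,G_j)$ lie in a finite-dimensional space by (a). We write $|\cdot|$ for a norm on any such space.

**Definition 1.** The *order of separation* of two models is

$$
r(\vartheta,\tilde\vartheta)=\inf\{j\ge0:(\mathcal A_j,G_j)\ne(\tilde{\mathcal A}_j,\tilde G_j)\}\in\{0,1,\dots,\infty\}.
$$

Thus $r\ge1$ exactly when the homogenized equations coincide, that is, when $U=\tilde U$ and $\sigma K=\tilde\sigma\tilde K$.

### 3.2 Expansion of the semigroup

For a formal series $F$, let $[F]_J=\sum_{j<J}\varepsilon^jF_j$. Let $\mathcal C^*$ be the formal adjoint of $\mathcal C$, defined by $\int\langle F\,\mathcal Cu\rangle\mathrm d\nu=\int u\,\mathcal C^*F\,\mathrm d\nu$. It acts as the identity on $\mathcal S$.

For $g\in C_b^\infty$ put $T_g=\mathcal C^*g\,\mathcal C$, so that $\int v\,T_gu\,\mathrm d\nu=\int g\,G(u,v)\,\mathrm d\nu$. The series $T=T_1$ has leading term $I$, so it is invertible. We set

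$$
S=\sum_j\varepsilon^jS_j=e^{\delta\mathcal A}T^{-1}.
$$

Here $e^{t\mathcal A}$ is the formal series obtained by iterating Duhamel's formula around $P^0_t$. Each $S_j$ is continuous on $\mathcal S$ by (4).

**Lemma 1.** *For every $J$ there is an $m$ such that, for $F=b(z)u(x)\in\mathcal F$,*

$$
\big\|P^\varepsilon_\delta F-[\mathcal CS\mathcal C^*F]_J\big\|_{L^2(\nu^\varepsilon)}\le C\varepsilon^J\|b\|_{C^1}\|u\|_m .
$$

*Proof.* Every $F_0\in\mathcal F$ can be written as $\langle F_0\rangle+\mathcal L_0F_0'$, with $F_0'$ of class $C^2$ in $z$. Proceeding order by order, every formal series $F$ with coefficients in $\mathcal F$ has the form $\mathcal Cw+\varepsilon^2\mathcal L^\varepsilon F'$.

Since $\mathcal L^\varepsilon\mathcal C=\mathcal C\mathcal A$, we may subtract $\mathcal CT^{-1}\mathcal C^*F'$ from $F'$ and modify $w$ accordingly. Then $\mathcal C^*F'=0$. Symmetry gives $\mathcal C^*\mathcal L^\varepsilon=\mathcal A^*\mathcal C^*$, so $\mathcal C^*F=Tw$. Hence

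$$
F=\mathcal CT^{-1}\mathcal C^*F+\varepsilon^2\mathcal L^\varepsilon F',\qquad\mathcal C^*F'=0 .
$$

If $\mathcal C^*F=0$, the spectral bound $\|\mathcal L^\varepsilon P^\varepsilon_{t/2}\|\le2/t$ yields

$$
\|P^\varepsilon_t[F]_J\|\le\frac{2\varepsilon^2}t\|P^\varepsilon_{t/2}[F']_J\|+O(\varepsilon^J).
$$

Iterating gives $P^\varepsilon_\delta[F]_J=O(\varepsilon^J)$. For general $F$ we may therefore replace $F$ by $[\mathcal Cw]_J$, where $w=T^{-1}\mathcal C^*F$.

The function $[\mathcal Ce^{t\mathcal A}w]_{J+2}$ solves $\partial_tf=\mathcal L^\varepsilon f$ up to an error $O(\varepsilon^J)$. Duhamel's formula and the contractivity of $P_t^\varepsilon$ conclude the proof. Only finitely many continuous linear operations on $b$ and $u$ were used, which gives the stated form of the bound. ∎

Lemma 1, the Markov property and (5) give the following asymptotic expansion for $g_1,\dots,g_n\in C_b^\infty$:

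$$
\mathbb E\prod_{k=1}^ng_k(x^\varepsilon(k\delta))\sim\int T_{g_n}S\cdots T_{g_2}Sg_1\,\mathrm d\nu.\tag{8}
$$

The coefficients of order less than $r(\vartheta,\tilde\vartheta)$ are the same for the two models. By reversibility we also have

$$
M^\varepsilon(f,g,h):=\mathbb E\big[f(x^\varepsilon(\delta))\,g(x^\varepsilon(2\delta))\,h(x^\varepsilon(3\delta))\big]\sim\int g\,G(Sf,Sh)\,\mathrm d\nu.\tag{9}
$$

When $f,g,h$ are the Fourier modes with frequencies $\xi=(\xi_1,\xi_2,\xi_3)\in\mathbb R^{3d}$, we write $M^\varepsilon(\xi)$.

## 4 Identifiability analysis

In this section we show that $r=\infty$ only for translates. We work in $L^2(\mathbb R^d/\Gamma)$ with the normalized measure. We write $e_m=e^{im\cdot z}$ for $m$ in the dual lattice $\Gamma^*$. Consider the Bloch operators

$$
H(k)=(-i\nabla+k)\cdot(-i\nabla+k)+q,\qquad q=\tfrac14|\nabla p|^2-\tfrac12\Delta p,\qquad k\in\mathbb C^d .
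$$

They form an analytic family with compact resolvent [16], and $H(k+m)=e_{-m}H(k)e_m$.

The lowest eigenvalue of $H(0)$ is $0$. It is simple, with eigenfunction $\sqrt\rho$. For small $k$, let $\psi_k$ be the corresponding eigenfunction of $H(k)$, normalized by $(\psi_k,\sqrt\rho)=1$. Then $\psi_k/\sqrt\rho$ is an eigenfunction of $(\nabla+ik)^2-\nabla p\cdot(\nabla+ik)$. Its Taylor coefficients solve the recursion in (b), with $ik$ in place of $\nabla_x$. This gives the known identity (see [10])

$$
\psi_k=\sqrt\rho\,\sum_\beta(ik)^\beta\chi_\beta.\tag{10}
$$

We call a path in $\mathbb C^d$ starting at $0$ *regular* if the lowest eigenvalue of $H(0)$ continues along it as a continuous, algebraically simple eigenvalue. We use the same term for the operators $h(\kappa)$ below. Our aim is to find regular paths which end at points of $\Gamma^*$ and return there to the lowest eigenvalue.

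### 4.1 Reduction to Hill operators

Fix a unit vector $\theta$. Let $\Pi$ be the orthogonal projection onto the closed span of the $e_m$ with $m\in\mathbb R\theta$. On its range, $h(\kappa)=\Pi H(\kappa\theta)\Pi$ is the Hill operator

$$
h(\kappa)=(-i\partial_s+\kappa)^2+q_\theta(s),\qquad s=\theta\cdot z,\quad q_\theta=\Pi q .
$$

Its period $L$ is given by $\Gamma^*\cap\mathbb R\theta=(2\pi/L)\mathbb Z\theta$. Let $\lambda_\theta$ be the lowest eigenvalue of $h(0)$, and let

$$
Z_\theta=\{j\pi/L:\ j\ge1\text{ and the }j\text{th spectral gap of }-\partial_s^2+q_\theta\text{ is open}\}.
$$

If $\Gamma^*\cap\mathbb R\theta=\{0\}$, then $h(\kappa)$ is a scalar and every path is regular. In that case we put $Z_\theta=\emptyset$.

We use three classical facts about real periodic $C^1$ potentials.

**(H1)** (See [18].) The eigenvalues of $h(\kappa)$, with algebraic multiplicity, are the roots of $\mathfrak D(\lambda)=2\cos\kappa L$, where $\mathfrak D$ is the Hill discriminant. The derivative $\mathfrak D'$ vanishes only at the closed gaps and at one interior point of each open gap.

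**(H2)** (Marchenko–Ostrovskii [19].) There is a domain $\Omega$, obtained from the upper half-plane by removing vertical slits of positive, uniformly bounded heights based at the points of $\pm Z_\theta$, with the following property. The lowest eigenvalue continues to $\Omega$ as $\lambda_\theta+w(\kappa)^2$, where $w$ maps $\Omega$ conformally onto the upper half-plane and $w(0)=0$. The boundary values of this eigenvalue map $[(j-1)\pi/L,j\pi/L]$ increasingly onto the $j$th band. They map the two sides of the slit at $j\pi/L$, taken together, bijectively onto the $j$th gap.

**(H3)** (Borg [8], Hochstadt [15].) If all gaps are closed, then $q_\theta$ is constant. If all open gaps have indices divisible by $n$, then $q_\theta$ has period $L/n$. Equivalently, the frequencies of $q_\theta$ lie in the group generated by $2Z_\theta$.

By (H1) and (H2), every path from $0$ into $\Omega$ is regular for $h$.

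The next lemma uses the directional limit at complex infinity of Knörrer and Trubowitz [17]; see also [11]. Choose a real vector $\omega\perp\theta$ such that $\omega\cdot m\ne0$ for all $m\in\Gamma^*\setminus\mathbb R\theta$. Almost every $\omega\perp\theta$ will do, and for $d=1$ we take $\omega=0$. Set

$$
H_t(\kappa)=H(\kappa\theta+it\omega)+t^2|\omega|^2 .
$$

The operator $H_t(0)=-\Delta+2t\,\omega\cdot\nabla+q$ has real coefficients. By the Krein–Rutman theorem, its eigenvalue of smallest real part is real and algebraically simple. We call it the principal eigenvalue. It lies in $[\min q,\max q]$ and is continuous in $t$, so the ray $t\mapsto it\omega$ is regular.

**Lemma 2.** *Let $\kappa(\cdot)$ be a compact regular path for $h$. For large $t$, the segment from $0$ to $it\omega$, followed by $it\omega+\kappa(\cdot)\theta$, is regular for $H$. As $t\to\infty$, the continued eigenvalue and eigenline of $H_t(\kappa)$ converge to those of $h(\kappa)$. No other eigenvalue of $H_t(\kappa)$ approaches the same limit.*

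*Proof.* We claim that, for $\lambda$ large and fixed,

$$
(H_t(\kappa)+\lambda)^{-1}\longrightarrow(h(\kappa)+\lambda)^{-1}\Pi\tag{11}
$$

in operator norm, uniformly for $\kappa$ in a given compact set.

If $q=0$, the left side is diagonal with entries $\big((m+\kappa\theta)^2+2it\,\omega\cdot m+\lambda\big)^{-1}$. These are bounded in modulus by $2/(|m|^2+\lambda)$. They tend to zero if $m\notin\mathbb R\theta$, and do not depend on $t$ otherwise. This proves (11) for $q=0$. The Neumann series in $q$ gives the general case when $\lambda>4\|q\|_\infty$.

The spectral radius is continuous at compact operators. Therefore (11) at $\kappa=0$ shows that the principal eigenvalue tends to $\lambda_\theta$. Along the compact path, the continued eigenvalue of $h$ is simple and uniformly isolated. The remaining assertions follow from the norm convergence of the Riesz projections in (11). ∎

### 4.2 Rigidity of the correctors

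**Theorem 1.** *Let $p$ and $\tilde p$ be $C^3$ functions on $\mathbb R^d$, each periodic with respect to some lattice, such that $e^{-p}$ and $e^{-\tilde p}$ have mean one. Suppose that their correctors have the same Gram matrix $(\langle\chi_\beta\chi_{\beta'}\rangle)_{\beta,\beta'}$, each computed with its own weight. Then $\tilde p=p(\cdot+z_0)$ for some $z_0\in\mathbb R^d$.*

*Proof.* Let $\mathcal H$ be the closed span of the functions $\sqrt\rho\,\chi_\beta$. By (10), it is also the closed span of the $\psi_k$ with $k$ in any small ball around $0$. The hypothesis gives a unitary map $\mathcal W:\mathcal H\to\tilde{\mathcal H}$ with $\mathcal W\psi_k=\tilde\psi_k$ for small $k$.

*Step 1: continuation.* Consider a path which is regular for both $H$ and $\tilde H$. Near each of its points, the continued eigenlines $\ell$ and $\tilde\ell$ are spanned by holomorphic vector functions. The relations

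$$
\ell(k)\subset\mathcal H,\qquad\mathcal W\ell(k)=\tilde\ell(k)\tag{12}
$$

express the vanishing of holomorphic functions, and they hold near $0$. By the identity theorem they hold near the endpoint.

Now fix $\theta$, and choose $\omega$ suitable for both lattices. By Lemma 2, letting $t\to\infty$, the relations (12) also hold for the eigenlines of $h$ and $\tilde h$ along any path regular for both. In particular they hold on the connected set $\Omega\cap\tilde\Omega$.

*Step 2: the open gaps agree.* Suppose that $\xi\in Z_\theta\setminus\tilde Z_\theta$. Let $\kappa_0$ be an interior point of the slit of $\Omega$ at $\xi$. Then $\kappa_0\in\tilde\Omega$, so the eigenline of $\tilde h$ is continuous at $\kappa_0$.

By (12), the eigenline of $h$ has the same limit from both sides of the slit. Passing to the limit in the eigenvalue equation, this line is an eigenline of $h(\kappa_0)$ for both boundary values of the eigenvalue. These values are distinct by (H2), which is a contradiction. By symmetry, $Z_\theta=\tilde Z_\theta$.

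*Step 3: return to the lowest eigenvalue.* Let $\xi\in Z_\theta$ and $m=2\xi\theta$. By Step 2, $m\in\Gamma^*\cap\tilde\Gamma^*$.

Go from $0$ through $\Omega\cap\tilde\Omega$ to a real point slightly to the left of $\xi$, and then along the real axis to $\xi$. By (H1) and (H2), this path is regular for $h$ and $\tilde h$. For each operator, the eigenvalue ends at the lower edge of an open gap, which is real.

The operator $h(2\xi-\bar\kappa)$ is antiunitarily equivalent to $h(\kappa)$, through complex conjugation and multiplication by $e_{-m}$. Hence we may continue backwards along the mirror image of the path under $\kappa\mapsto2\xi-\bar\kappa$, with the conjugate eigenvalue. We obtain a regular path from $0$ to $2\xi$ along which the eigenvalue returns to $\lambda_\theta$. The same holds for $\tilde h$.

Lift this path by Lemma 2, with $t$ large. At its end, $H_t(2\xi)=e_{-m}H_t(0)e_m$. The continued eigenvalue is the only one near $\lambda_\theta$, so it is the principal eigenvalue of $H_t(0)$. We can therefore continue along the segment from $m+it\omega$ to $m$, and we arrive with eigenvalue $0$.

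The eigenline at $m+k$, for small $k$, is then spanned by $e_{-m}\psi_k$. The same holds for $\tilde H$. By (12),

$$
e_{-m}\psi_k\in\mathcal H,\qquad\mathcal W(e_{-m}\psi_k)=c(k)\,e_{-m}\tilde\psi_k .
$$

The function $c$ is holomorphic. It has modulus one, because $\|\psi_k\|=\|\tilde\psi_k\|$, and so it is constant.

*Step 4: conclusion.* Let $\mathcal M\subset\Gamma^*\cap\tilde\Gamma^*$ be the group generated by all vectors $2\xi\theta$ with $\xi\in Z_\theta$. This set of generators is symmetric, since $Z_{-\theta}=Z_\theta$. Composing the identities of Step 3 gives, for every $m\in\mathcal M$,

$$
e_m\mathcal H\subset\mathcal H,\qquad\mathcal We_m=c_me_m\mathcal W\ \text{ on }\mathcal H .
$$

The map $m\mapsto c_m$ is a character of a discrete subgroup of $\mathbb R^d$, so $c_m=e^{im\cdot z_0}$ for some $z_0$. Since $\mathcal W\sqrt\rho=\sqrt{\tilde\rho}$, we obtain

$$
(e_m\sqrt\rho,\sqrt\rho)=e^{im\cdot z_0}(e_m\sqrt{\tilde\rho},\sqrt{\tilde\rho}).
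$$

Thus $\tilde\rho$ and $\rho(\cdot+z_0)$ have the same Fourier coefficients on $\mathcal M$.

Every frequency of $q$ lies on some line $\mathbb R\theta$, and therefore in $\mathcal M$ by (H3). So $q$ is invariant under all translations which fix every $e_m$ with $m\in\mathcal M$. Its positive normalized ground state $\sqrt\rho$ is unique, and hence is invariant too. It follows that all frequencies of $\rho$ lie in $\mathcal M$. The same holds for $\tilde\rho$, and so $\tilde\rho=\rho(\cdot+z_0)$. ∎

**Corollary 1.** *We have $r(\vartheta,\tilde\vartheta)=\infty$ if and only if $\vartheta\simeq\tilde\vartheta$.*

*Proof.* A translation of $p$ translates $\mathcal C$ in $z$ and leaves $\mathcal A$ and $G$ unchanged. Conversely, let $r=\infty$. By (7) and Theorem 1, $\tilde p$ is a translate of $p$. Then $K=\tilde K$, and $\mathcal A_0=\tilde{\mathcal A}_0$ gives $\sigma=\tilde\sigma$ and $U=\tilde U$. ∎

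## 5 Convergence analysis

We now show that $r$ gives the exact rate at which the laws of the data merge.

### 5.1 Three consecutive observations

**Lemma 3.** *Fix $J\ge1$ and a model $\tilde\vartheta$. Let $\vartheta$ range over a bounded family with $U=\tilde U$. There is a finite set $\Xi\subset\mathbb R^{3d}$ such that, for small $\varepsilon$,*

$$
|[\mathcal A-\tilde{\mathcal A}]_J|+|[G-\tilde G]_J|\le C\max_{\xi\in\Xi}|M^\varepsilon(\xi)-\tilde M^\varepsilon(\xi)|+C\varepsilon^J .
$$

*Proof.* Write $P_t=\tilde P^0_t$. The pairs $(\dot{\mathcal A},\dot G)=([\mathcal A-\tilde{\mathcal A}]_J,[G-\tilde G]_J)$ span a finite-dimensional space $\mathcal V$. Its elements satisfy $\dot{\mathcal A}1=0$ and $\dot G(\cdot,1)=\dot G(1,\cdot)=0$.

For such an element, define $\dot T\in\mathcal D$ by $\int v\dot Tu\,\mathrm d\nu=\int\dot G(u,v)\,\mathrm d\nu$, and set

$$
\begin{aligned}
\dot S&=\int_0^\delta P_{\delta-t}\dot{\mathcal A}P_t\,\mathrm dt-P_\delta\dot T,\\
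\dot M(f,g,h)&=\int g\,\big(\dot G(P_\delta f,P_\delta h)+\dot Sf\,P_\delta h+P_\delta f\,\dot Sh\big)\,\mathrm d\nu .
\end{aligned}
$$

*Step 1: the linearization is injective.* Suppose that $\dot M$ vanishes on Fourier modes. Their span is dense in $\mathcal S$, by Fourier inversion for functions in $C_c^\infty$. Taking $h=1$ gives $\dot S=0$. It follows that $\dot G(P_\delta f,P_\delta h)=0$ for all $f,h\in\mathcal S$.

Conjugation by $e^{-U/2}$ turns $-\tilde{\mathcal A}_0$ into a Schrödinger operator. Its potential is at least $c|x|^2-C$ and has derivatives of polynomial growth. So $-\tilde{\mathcal A}_0$ has an orthonormal basis of eigenfunctions $\varphi_i\in\mathcal S$, with eigenvalues $\lambda_i$.

The eigenfunction expansion of any $u\in C_c^\infty$ converges in the graph norm of every power of $\tilde{\mathcal A}_0$. By elliptic regularity, it converges locally with all derivatives. As $\dot G(\varphi_i,\varphi_l)=0$ for all $i,l$, we get $\dot G=0$, and hence $\dot T=0$. Now

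$$
0=(\varphi_i,\dot S\varphi_l)=(\varphi_i,\dot{\mathcal A}\varphi_l)\int_0^\delta e^{-(\delta-t)\lambda_i-t\lambda_l}\,\mathrm dt .
$$

So $\dot{\mathcal A}$ annihilates every $\varphi_l$, and $\dot{\mathcal A}=0$.

Since $\mathcal V$ has finite dimension, there is a finite set $\Xi$ such that

$$
\zeta:=|\dot{\mathcal A}|+|\dot G|\le C\max_\Xi|\dot M|\quad\text{on }\mathcal V .
$$

*Step 2: the remainder.* Fix a mode $f$. Let $u(t)=[e^{t\mathcal A}T^{-1}f]_J$, define $\tilde u$ likewise, and put $w=u-\tilde u$. In every norm of $\mathcal S$,

$$
[\tilde T]_Jw(0)=-\dot Tu(0)+O(\varepsilon^J),\qquad\partial_tw=[\tilde{\mathcal A}]_Jw+\dot{\mathcal A}u+O(\varepsilon^J).
$$

By Duhamel's formula and (4), for each $m$ there is an $m'$ such that

$$
\sup_{t\le\delta}\|w\|_m\le C\varepsilon\sup_{t\le\delta}\|w\|_{m'}+C(\zeta+\varepsilon^J).
$$

All norms of $w$ are bounded, so $J$ iterations give $w=O(\zeta+\varepsilon^J)$. Hence $u(t)=P_tf+O(\zeta+\varepsilon)$. Inserting these two estimates in Duhamel's formula gives $w(\delta)=\dot Sf+O(\zeta^2+\varepsilon\zeta+\varepsilon^J)$. By (9),

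$$
M^\varepsilon(\xi)-\tilde M^\varepsilon(\xi)=\dot M(\xi)+O(\zeta^2+\varepsilon\zeta+\varepsilon^J).
$$

Together with Step 1, this proves the lemma when $\zeta\le\zeta_0$, for a small constant $\zeta_0$.

*Step 3: distant models.* If $\zeta>\zeta_0$ and $\varepsilon$ is small, then $\sigma K$ lies in a compact set of positive definite matrices which excludes $\tilde\sigma\tilde K$. The homogenized two-time law depends continuously on $\sigma K$. It determines the self-adjoint operator $e^{\delta\mathcal A_0}$, and hence $\sigma K$. By compactness, adding finitely many modes to $\Xi$ ensures that $\max_\Xi|M^\varepsilon-\tilde M^\varepsilon|\ge c$. As $\zeta$ is bounded, the lemma follows. ∎

An unbiased estimator of $M^\varepsilon(\xi)$ is

$$
\widehat M(\xi)=\frac{e^{\tau^2|\xi|^2/2}}{\lfloor N/3\rfloor}\sum_{l=1}^{\lfloor N/3\rfloor}e^{i\xi\cdot(y_{3l-2},\,y_{3l-1},\,y_{3l})}.
$$

Successive disjoint triples of states and noises form a stationary Markov chain. By the uniform spectral gap, its transition operator has norm at most $e^{-c\delta}$ on centred $L^2$ functions. Hoeffding's inequality for such chains [12] gives, for fixed $\xi$ and all $t>0$,

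$$
\mathbb P^{\varepsilon,N}_\vartheta\big(|\widehat M(\xi)-M^\varepsilon(\xi)|\ge t\big)\le4e^{-cNt^2}.\tag{13}
$$

### 5.2 Regeneration

To show that no other statistic does better, we cut the data into independent blocks by Nummelin's splitting [23] and expand the law of one block. We control the coefficients with Malliavin weights, as Bally and Talay [5] do for the Euler scheme.

**Lemma 4.** *Let $B=DS_jD'$ with $D,D'\in\mathcal D$. Then $Bf(x)=\int f(x')w(x,x')P^0_\delta(x,\mathrm dx')$ for $f\in\mathcal S$. The weight $w$ has finite moments of all orders under $\nu(\mathrm dx)P^0_\delta(x,\mathrm dx')$.*

*Proof.* The operator $B$ is a finite sum of integrals, over $t_0+\dots+t_l=\delta$, of products $D_0P^0_{t_0}D_1\cdots P^0_{t_l}D_{l+1}$ with $D_i\in\mathcal D$.

Let $X^x$ be the homogenized process started at $x$. Differentiating under the expectation, such a product maps $f\in C_c^\infty$ to a finite sum $\sum_\beta\mathbb E[\partial^\beta f(X^x(\delta))\Phi_\beta]$. Each $\Phi_\beta$ is a polynomial in derivatives of the flow and in derivatives of the coefficients of the $D_i$, evaluated along the path.

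The noise is additive and the drift has bounded derivatives. By Gronwall's lemma, all spatial and Malliavin derivatives of the flow are bounded by deterministic constants. The Malliavin covariance of $X^x(\delta)$ is at least $cI$. Every Malliavin–Sobolev norm of $\Phi_\beta$ thus grows at most polynomially in $x$, uniformly in the $t_i$.

Integration by parts [22, Proposition 2.1.4] gives $Bf(x)=\mathbb E[f(X^x(\delta))\Psi^x]$, where every moment of $\Psi^x$ grows at most polynomially in $x$. Take $w(x,x')=\mathbb E[\Psi^x\mid X^x(\delta)=x']$, and extend to $f\in\mathcal S$ by density. ∎

Fix two models with $r\ge1$. Let $k_t^\varepsilon(x,x')$ be the density of $P_t^\varepsilon$ with respect to $\nu^\varepsilon$. It satisfies $k^\varepsilon_{t}(x,x)=\|k^\varepsilon_{t/2}(x,\cdot)\|^2\ge1$.

The generator has the form $\sigma\mathfrak m^{-1}\nabla\cdot(\mathfrak m\nabla)$, where $\mathfrak m$ is locally bounded above and below, uniformly in $\varepsilon$. The constant in the parabolic Harnack inequality for such operators depends on $\mathfrak m$ only through these bounds [26]. Hence $k^\varepsilon_\delta(x,x')\ge c$ for $|x|,|x'|\le1$. The same holds for $\tilde k_\delta^\varepsilon$ and $k^0_\delta$.

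Choose a smooth nonzero function $a\ge0$, supported in the unit ball, with $2a(x)a(x')\le c$. For $\varepsilon\ge0$, with $\nu^0=\nu$, set

$$
R^\varepsilon f=a\int af\,\mathrm d\nu^\varepsilon,\qquad Q^\varepsilon=P^\varepsilon_\delta-R^\varepsilon .
$$

Then $Q^\varepsilon$ is self-adjoint, and $\frac12P_\delta^\varepsilon\le Q^\varepsilon\le P_\delta^\varepsilon$ as kernels. For $f\ge0$ of norm one in $L^2(\nu^\varepsilon)$, the spectral gap gives

$$
(f,Q^\varepsilon f)\le1-c\operatorname{Var}f-(a,f)^2 .
$$

If $\operatorname{Var}f$ is small, then $(a,f)$ is close to $\nu^\varepsilon(a)$. Hence $\|Q^\varepsilon\|\le1-c$.

Realize each transition of the sampled chain through either $Q^\varepsilon$ or $R^\varepsilon$, and cut the sequence of observations at each $R^\varepsilon$-transition. The resulting blocks are independent. Their lengths have exponential tails, uniformly in $\varepsilon$.

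Let $g_y(x)$ be the $\mathcal N(x,\tau^2I)$ density at $y$. A block has density $f^\varepsilon$ on $\bigsqcup_{n\ge1}\mathbb R^{nd}$, given by

$$
f^\varepsilon(y_1,\dots,y_n)=\int a\,g_{y_n}Q^\varepsilon g_{y_{n-1}}\cdots Q^\varepsilon g_{y_1}v^\varepsilon\,\mathrm d\nu^\varepsilon.\tag{14}
$$

Here $v^\varepsilon$ is the constant $\nu^\varepsilon(a)$ for the first block, and $v^\varepsilon=a$ for the others. The density $f^0$ is common to the two models.

**Lemma 5.** *For either type of block there are functions $\Lambda_0=1,\Lambda_1,\Lambda_2,\dots$, with finite moments of all orders under $f^0$, such that for every $J$*

$$
\Big\|f^\varepsilon-f^0\sum_{j<J}\varepsilon^j\Lambda_j\Big\|_{L^1}\le C\varepsilon^{J-1}.
$$

*Moreover, $\Lambda_j=\tilde\Lambda_j$ for $j<r$.*

*Proof.* By Lemma 1 and (5), $Q^\varepsilon F$ has the expansion $\mathcal QF=\mathcal CS\mathcal C^*F-a\int a\langle F\rangle\mathrm d\nu$, whose leading term is $Q^0\langle F\rangle$. Define formal series by

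$$
u_1=g_{y_1}v^0,\qquad u_{n+1}=g_{y_{n+1}}\mathcal Qu_n,\qquad\int a\langle u_n\rangle\,\mathrm d\nu=f^0\sum_j\varepsilon^j\Lambda_j .
$$

The last series is the pointwise expansion of (14). Substituting $Q^\varepsilon=P^\varepsilon_\delta-R^\varepsilon$ shows that (14) is a polynomial in correlations of the form (8). Hence $\Lambda_j=\tilde\Lambda_j$ for $j<r$.

*Structure of the coefficients.* The coefficient of $\varepsilon^j$ in $u_n$ is a sum of at most $Cn^j$ terms $b(z)u(x)$, with $\|b\|_{C^1}\le C$ and

$$
u=g_{y_n}B_{n-1}g_{y_{n-1}}\cdots B_1g_{y_1}v^0.\tag{15}
$$

All but at most $j$ of the $B_l$ equal $Q^0$. The others come from a finite list of operators as in Lemma 4, independent of $n$. Since $Q^0\ge\frac12P_\delta^0$, each of them is the kernel $Q^0$ times a weight with finite moments.

*Moments.* Consider the measure

$$
\varpi_n=a(x_n)v^0(x_1)\,\nu(\mathrm dx_n)\prod_{l<n}Q^0(x_{l+1},\mathrm dx_l).
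$$

It has mass at most $Ce^{-cn}$, and it is at most $C$ times the law of the stationary homogenized chain.

On blocks of length $n$, the function $\Lambda_j$ is the conditional expectation, given the observations, of a sum of at most $Cn^j$ products of at most $j$ weights, with bounded coefficients. The hidden states in this expectation are distributed according to $\varpi_n$. The inequalities of Jensen, Cauchy–Schwarz and Hölder give

$$
\int_{\mathbb R^{nd}}|\Lambda_j|^lf^0\le Cn^{jl}e^{-cn/2},\qquad l\ge1.\tag{16}
$$

This is summable in $n$.

*Remainder.* The embedding $W^{d,1}(\mathbb R^d)\subset L^2(\mathbb R^d)$ gives $\|u\|_m\le C\sum_D\int|Du|\,e^{U/2}\mathrm d\nu$, where the sum is over finitely many $D\in\mathcal D$.

Apply this to (15) and use the Leibniz rule. The derivatives of $g_{y_n}$ have bounded absolute integrals in $y_n$. For $D'\in\mathcal D$, the operator $D'B_{n-1}$ is again $P^0_\delta$ times a weight. This follows from Lemma 4 and, for $D'R^0$, from the lower bound on $k_\delta^0$.

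Let $X_n$ be the $n$th state of the stationary homogenized chain. We find that $\int\|u\|_m\,\mathrm dy_1\cdots\mathrm dy_n$ is bounded by a fixed number of terms $C\,\mathbb E[|\Phi|e^{U(X_n)/2}]$, where $\Phi$ is a product of at most $j+1$ weights. Since $e^{U/2}\in L^{3/2}(\nu)$, Hölder's inequality gives, uniformly in $n$,

$$
\int\|u\|_m\,\mathrm dy_1\cdots\mathrm dy_n\le C.\tag{17}
$$

Let $\mathcal E_n$ be the distance in $L^1(\nu^\varepsilon\otimes\mathrm dy)$ between $g_{y_n}Q^\varepsilon\cdots Q^\varepsilon g_{y_1}v^\varepsilon$ and $[u_n]_J$. By (5), $\mathcal E_1\le C\varepsilon^J$. The operator $Q^\varepsilon$ is a contraction on $L^1(\nu^\varepsilon)$, and $\int g_y\,\mathrm dy=1$. Thus Lemma 1, (5) and (17) give

$$
\mathcal E_{n+1}\le\mathcal E_n+Cn^J\varepsilon^J .
$$

After one more use of (5) and (17), blocks of length $n$ contribute at most $Cn^{J+1}\varepsilon^J$ to the error in the statement. Summing over $n\le\log^2\varepsilon$ gives $O(\varepsilon^{J-1})$. Longer blocks contribute less than any power of $\varepsilon$, by the exponential tails and (16). ∎

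### 5.3 The exact threshold

**Theorem 2.** *Let $\vartheta$ and $\tilde\vartheta$ satisfy Assumption 1.*

*(i) If $\vartheta\not\simeq\tilde\vartheta$, then $r=r(\vartheta,\tilde\vartheta)$ is finite. There are $c,C,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $N\ge3$,*

$$
c\min\{1,N\varepsilon^{2r}\}\le d_{\rm Hell}\big(\mathbb P^{\varepsilon,N}_\vartheta,\mathbb P^{\varepsilon,N}_{\tilde\vartheta}\big)^2\le C\min\{1,N\varepsilon^{2r}\}.
$$

*(ii) If $\vartheta\simeq\tilde\vartheta$, then for every integer $s\geq0$ the squared distance is at most $C_sN\varepsilon^{2s}$.*

*Proof.* Corollary 1 decides when $r$ is finite.

*Upper bounds.* It suffices to prove the bound $CN\varepsilon^{2s}$ for every integer $1\le s\le r$. Apply Lemma 5 with $J=2s+1$, and put $\Lambda=\sum_{j<J}\varepsilon^j\Lambda_j$. Under $f^0$ we have $\|\Lambda-\tilde\Lambda\|_{L^2}\le C\varepsilon^s$. By Markov's inequality, the event $\{\Lambda<1/2\}$ has probability at most $C\varepsilon^{2s}$. Moreover,

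$$
\begin{aligned}
\big(\sqrt{f^\varepsilon}-\sqrt{f^0\Lambda_+}\big)^2&\le|f^\varepsilon-f^0\Lambda|,\\
\big(\sqrt{\Lambda_+}-\sqrt{\smash[b]{\tilde\Lambda_+}}\big)^2&\le2|\Lambda-\tilde\Lambda|^2+|\Lambda-\tilde\Lambda|\,\mathbf 1_{\{\Lambda<1/2\}} .
\end{aligned}
$$

The triangle and Cauchy–Schwarz inequalities give $d_{\rm Hell}(f^\varepsilon,\tilde f^\varepsilon)^2\le C\varepsilon^{2s}$. The first $N$ observations are a function of the first $N$ blocks, and $d_{\rm Hell}^2$ is subadditive for products. This proves the upper bounds.

*Lower bound.* For small $\varepsilon$ there is a $\xi$, taken from a fixed finite set, such that

$$
\Delta:=|M^\varepsilon(\xi)-\tilde M^\varepsilon(\xi)|\ge c\,\varepsilon^r .
$$

If $U=\tilde U$, this is Lemma 3 with $J=r+1$. Otherwise $r=0$, and it follows from $\nu\ne\tilde\nu$.

By (13), $\widehat M(\xi)$ has variance at most $C/N$ under both laws. Let $\phi,\tilde\phi$ be the densities of the data, and let $\bar M$ be the midpoint of the two means. Then

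$$
\Delta^2=\Big|\int(\widehat M-\bar M)\big(\sqrt\phi+\sqrt{\tilde\phi}\big)\big(\sqrt\phi-\sqrt{\tilde\phi}\big)\Big|^2\le C\big(N^{-1}+\Delta^2\big)\,d_{\rm Hell}^2 .
$$

This is the lower bound. ∎

**Remark 1.** Let $1\le r<\infty$, and take the uniform prior on the two models. The homogenized posterior then equals the prior. By Theorem 2, the multiscale posterior merges with it in probability if and only if $N\varepsilon^{2r}\to0$. For such priors, this is the exact range of the approximation studied in [2].

## 6 Posterior consistency

We return to problem (3), with $V_0$ fixed and $\Gamma=\mathbb Z^d$. Fix $R_0>1$. Let $\Theta$ be the set of parameters $\vartheta=(\alpha,\sigma,V_1)$ such that $\alpha,\sigma\in[1/R_0,R_0]$, the function $V_1$ has mean zero, and $\|V_1\|_{W^{4,\infty}}\le R_0$. It is compact for the norm

$$
\|\vartheta\|=|\alpha|+|\sigma|+\|V_1\|_{C^2}.
$$

Let $\operatorname{dist}$ be the corresponding distance, minimized over translations of $V_1$. The data are generated by $\vartheta^\dagger\in\Theta$. We write $\mu^\varepsilon(\cdot\mid\mathbf y)$ for the posterior built from the multiscale likelihood and a fixed prior $\mu_{\rm pr}$ on $\Theta$.

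**Assumption 2.** For some $\gamma>0$ and all $0<t<1$, we have $\mu_{\rm pr}(\|\vartheta-\vartheta^\dagger\|\le t)\ge\exp(-Ct^{-\gamma})$.

The metric entropy of $\Theta$ is polynomial in $1/t$. A mixture of uniform laws on finer and finer nets therefore satisfies Assumption 2 at every point of $\Theta$.

The next lemma uses the bridge parametrization of Roberts and Stramer [25].

**Lemma 6.** *For $\vartheta,\vartheta'\in\Theta$ and $\varepsilon\le1$, the Kullback–Leibler divergence satisfies*

$$
\mathrm{KL}\big(\mathbb P^{\varepsilon,N}_\vartheta\,\|\,\mathbb P^{\varepsilon,N}_{\vartheta'}\big)\le CN\varepsilon^{-3}\|\vartheta-\vartheta'\| .
$$

*Proof.* Put $\Psi=U+p(\cdot/\varepsilon)$. Write the path between consecutive states $x,x'$ as $X(t)=x+(x'-x)t/\delta+\sqrt{2\sigma}B(t)$. Consider the pair $(x',B)$ given $x$. By the formulas of Girsanov and Itô, its density with respect to Lebesgue measure times the standard Brownian bridge law is

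$$
(4\pi\sigma\delta)^{-d/2}\exp\Big(-\frac{|x'-x|^2}{4\sigma\delta}+\frac{\Psi(x)-\Psi(x')}2-\sigma\int_0^\delta\big(\tfrac14|\nabla\Psi|^2-\tfrac12\Delta\Psi\big)(X(t))\,\mathrm dt\Big).
$$

For fixed $(x,x',B)$, the logarithm of this density is Lipschitz on $\Theta$, with constant

$$
C\varepsilon^{-3}\Big(1+|x|^2+|x'|^2+\int_0^\delta|B(t)|^2\,\mathrm dt\Big).
$$

By stationarity, the bracket has bounded expectation. The log-density of the initial state $x$ is Lipschitz on $\Theta$ with constant $C(1+|x|^2)$. The chain rule and the data processing inequality conclude the proof. ∎

The proof of the last theorem follows the usual scheme of tests and prior mass [14]. The tests come from Theorem 1 and Lemma 3.

**Theorem 3.** *Let $V_0$ satisfy Assumption 1, and let $\varepsilon\to0$.*

*(i) Under Assumption 2, for every $\varrho>0$ there is a $\kappa<\infty$ such that, whenever $N\ge\varepsilon^{-\kappa}$,*

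$$
\mu^\varepsilon\big(\operatorname{dist}(\vartheta,\vartheta^\dagger)\ge\varrho\mid\mathbf y\big)\to0\quad\text{in }\mathbb P^{\varepsilon,N}_{\vartheta^\dagger}\text{-probability}.
$$

*(ii) Suppose in addition that, under the prior, $V_1$ is a trigonometric polynomial of degree at most a fixed integer. Then $\kappa$ can be chosen independently of $\varrho$.*

*(iii) For every $\kappa<\infty$ there are $\vartheta\not\simeq\tilde\vartheta$ in $\Theta$ such that $d_{\rm Hell}(\mathbb P^{\varepsilon,N}_\vartheta,\mathbb P^{\varepsilon,N}_{\tilde\vartheta})\to0$ uniformly in $N\le\varepsilon^{-\kappa}$.*

*Consequently, recovery up to translation at every point of $\Theta$ is possible if and only if $\log N/\log(1/\varepsilon)\to\infty$.*

*Proof.* For $J\geq1$, consider the continuous map on $\Theta$

$$
I_J(\vartheta)=\big(\alpha/\sigma,\ \sigma K,\ (\langle\chi_\beta\chi_{\beta'}\rangle)_{|\beta|+|\beta'|<J}\big).
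$$

*Step 1: the data determine $I_J$ stably.* We claim that there is a finite set $\Xi$ such that, for small $\varepsilon$ and all $\vartheta\in\Theta$,

$$
|I_J(\vartheta)-I_J(\vartheta^\dagger)|\le C\varepsilon^{1-J}\Delta+C\varepsilon,\qquad\Delta:=\max_{\xi\in\Xi}|M^\varepsilon_\vartheta(\xi)-M^\varepsilon_{\vartheta^\dagger}(\xi)|.\tag{18}
$$

Put $\lambda=\alpha/\sigma$. The law $\nu\propto e^{-\lambda V_0}$ is an injective function of $\lambda$, with nonzero derivative. By compactness and (5), finitely many one-time modes give $|\lambda-\lambda^\dagger|\le C(\Delta+\varepsilon^J)$.

Now replace $\alpha$ by $\lambda^\dagger\sigma$. This leaves the other components of $I_J$ unchanged. It changes $\nu^\varepsilon$ by at most $C|\lambda-\lambda^\dagger|$ in total variation. By Girsanov's theorem and Pinsker's inequality, it therefore changes $M^\varepsilon$ by at most $C|\lambda-\lambda^\dagger|$, uniformly in $\varepsilon$. The modified models form a bounded family with $U=U^\dagger$, so Lemma 3 gives

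$$
|[\mathcal A-\mathcal A^\dagger]_J|+|[G-G^\dagger]_J|\le C(\Delta+\varepsilon^J).
$$

The first operator equals $\mathcal A_0-\mathcal A_0^\dagger+O(\varepsilon)$. By (7), the coefficient of $\partial^\beta u\,\partial^{\beta'}v$ in the second, at $x=0$, is

$$
\varepsilon^{|\beta|+|\beta'|}\big(\langle\chi_\beta\chi_{\beta'}\rangle-\langle\chi_\beta\chi_{\beta'}\rangle^\dagger+O(\varepsilon)\big).
$$

This proves (18).

*Step 2: choice of $J$.* The closed sets $\{I_J=I_J(\vartheta^\dagger)\}$ decrease with $J$. By Theorem 1, their intersection is $\{\vartheta\simeq\vartheta^\dagger\}$. Hence one of them is disjoint from the compact set

$$
\Theta_\varrho=\{\vartheta\in\operatorname{supp}\mu_{\rm pr}:\operatorname{dist}(\vartheta,\vartheta^\dagger)\ge\varrho\}.
$$

In case (ii), the components of $I_J-I_J(\vartheta^\dagger)$ are real analytic near a compact finite-dimensional box containing the support of the prior. The ring of functions analytic near such a box is Noetherian [13]. So finitely many of these components have the same common zeros in the box as all of them. One $J$ then serves for every $\varrho$.

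In both cases, $|I_J-I_J(\vartheta^\dagger)|\ge c$ on $\Theta_\varrho$. By (18), $\Delta\ge2\varepsilon^J$ on $\Theta_\varrho$ for small $\varepsilon$.

*Step 3: concentration.* Let $E$ be the event that $|\widehat M(\xi)-M^\varepsilon_{\vartheta^\dagger}(\xi)|<\varepsilon^J$ for all $\xi\in\Xi$, and put $n_\varepsilon=N\varepsilon^{2J}$. The bound (13) is uniform on $\Theta$. So, for some $c_1>0$,

$$
\mathbb P^{\varepsilon,N}_{\vartheta^\dagger}(E^c)+\sup_{\vartheta\in\Theta_\varrho}\mathbb P^{\varepsilon,N}_\vartheta(E)\le Ce^{-c_1n_\varepsilon}.
$$

Take $\kappa=2J+\gamma(2J+4)+1$. Let $\mathcal B$ be the ball of radius $\varepsilon^{2J+4}$ around $\vartheta^\dagger$. Assumption 2 gives $-\log\mu_{\rm pr}(\mathcal B)\le C\varepsilon n_\varepsilon$.

Let $L_\vartheta$ be the likelihood ratio of $\vartheta$ to $\vartheta^\dagger$. By Lemma 6, for $\vartheta\in\mathcal B$,

$$
\mathbb E|\log L_\vartheta|\le\mathrm{KL}+2\le C\varepsilon n_\varepsilon .
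$$

Jensen's inequality on $\mathcal B$ and Markov's inequality show that $\int L_\vartheta\,\mathrm d\mu_{\rm pr}\ge e^{-c_1n_\varepsilon/2}$ with probability tending to one. On the other hand,

$$
\mathbb E\Big[\mathbf 1_E\int_{\Theta_\varrho}L_\vartheta\,\mathrm d\mu_{\rm pr}\Big]\le Ce^{-c_1n_\varepsilon}.
$$

Bayes' formula now gives (i) and (ii).

*Step 4: proof of (iii).* Fix $\alpha=\sigma=1$ and a positive integer $s>\kappa/2$. The map $V_1\mapsto(\mathcal A_j,G_j)_{j<s}$ is continuous, with values in a space of some finite dimension $n$. For $b$ in the unit sphere of $\mathbb R^{n+1}$, set

$$
V_1^b(z)=t\sum_{l=1}^{n+1}(2+b_l)\cos(2\pi lz_1),
$$

with $t>0$ so small that these parameters lie in $\Theta$.

By the Borsuk–Ulam theorem, there is a $b$ for which $V_1^b$ and $V_1^{-b}$ have the same image. Their order of separation is then at least $s$. They are not translates, since the moduli of their Fourier coefficients differ. Theorem 2 bounds the squared Hellinger distance by $C\varepsilon^{2s-\kappa}$, which tends to zero.

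Finally, suppose that $\log N/\log(1/\varepsilon)\to\infty$. Then (i) applies for every $\varrho$, with a prior satisfying Assumption 2 at every point. Otherwise $N\le\varepsilon^{-\kappa}$ along a subsequence, for some $\kappa$. No procedure is then consistent at both parameters given by (iii). ∎

**Remark 2.** The exponent $\kappa$ in (i) and (ii) comes from compactness and is not explicit. We do not prove a contraction rate, which would require a quantitative form of Theorem 1.
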